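# The price of decomposition in constrained convex optimization: a tight lower bound on communication rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a decomposition method can solve a separable convex program whose $N\ge2$ blocks are coupled by a large number $m$ of linear equations. Let $\Delta$ bound the norm of the joint contribution of the blocks to the constraints, and let $D\in[\Delta,2\sqrt N\Delta]$ bound the sum of the norms of their individual contributions. Each block belongs to an agent with unlimited computing power, who posts $S$ bits per round. For $m\ge Ck^3\log(2kS)$, we prove that every randomized $k$-round method has a worst-case feasibility gap of order at least $\min\{\Delta/\sqrt k,\ D/k\}$. The same bound, multiplied by a bound on the multiplier, holds for the absolute objective residual and the dual residual. Classical schemes attain these rates once a message can hold a rounded vector. In this regime, the factor $\sqrt N$ lost by decomposable smoothing is therefore unavoidable, and with $\Delta$ as the only radius bound no method improves on the order of the dual subgradient method during the first $N$ rounds. Under similar conditions on $m$ and $S$, we determine the rate on every connected network, for $k\ge2N$, up to the logarithm of its diameter.

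**Keywords:** Lower complexity bounds; separable convex minimization; primal-dual methods; round elimination; parallel and distributed computation.

## 1 Introduction

We study the limits of decomposition methods for the template
$$f^\star:=\min_x\Big\{f(x):=\sum_{i=1}^Nf_i(x_i)\ :\ Ax:=\sum_{i=1}^NA_ix_i=b,\ \ x\in\mathcal X:=\prod_{i=1}^N\mathcal X_i\Big\},\tag{1}$$
where $b\in\mathbb R^m$, each $f_i$ is convex, and each $\mathcal X_i$ is a compact convex set containing the origin.

Tran-Dinh and Cevher [15] solve (1) at the rate $\mathcal O(1/k)$ by smoothing the primal-dual gap, building on [6,8]. Their framework offers two smoothers that act on the images of the blocks. The joint smoother $\frac12\|Ax\|^2$, of augmented Lagrangian type, has the constant $\bar L_g=1$, but it couples the subproblems. The smoother $\frac12\sum_i\|A_ix_i\|^2$ lets the blocks work in parallel, but it has $\bar L_g=N$.

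We ask whether a better method can keep the parallel subproblems and avoid the loss in $N$. In high dimension it cannot, whatever the blocks compute locally.

### 1.1 The role of the two radii

The two smoothers measure the size of (1) differently. Consider bounds
$$\max_{x\in\mathcal X}\|Ax\|\le\Delta\qquad\text{and}\qquad\sum_{i=1}^ND_i\le D,\quad\text{where }D_i:=\max_{x_i\in\mathcal X_i}\|A_ix_i\|.\tag{2}$$
We always have $\sum_iD_i^2\le4\Delta^2$ (*cf.* Section 2.2). With a tuned initial parameter, Lemmas 3 and 7 of [15] therefore give the feasibility gap $\mathcal O(\sqrt N\Delta/k)$ for the parallel scheme. They give $\mathcal O(\Delta/k)$ if all the variables are treated as one block.

The dual subgradient method is also parallel. Its rate $\mathcal O(\Delta/\sqrt k)$ is free of $N$, but it is not accelerated. We show that no parallel method improves on the better of these two parallel rates by more than a constant.

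### 1.2 Known lower bounds and their limitations

The dual of (1) maximizes a sum of $N$ concave functions. The radius $\Delta$ controls the Lipschitz constant of the sum, while $D$ controls the sum of the Lipschitz constants. This is the distinction between global and local regularity made by Scaman, Bach, Bubeck, Lee and Massoulié [11].

**Limitation 1: *No separation between the radii.*** Arjevani and Shamir [1] and Scaman et al. [11] prove communication lower bounds of order $1/k$. Under global regularity, their bounds read $\Omega(\Delta/k)$ when all agents communicate directly. Randomized smoothing comes within a factor $m^{1/4}$ of this, and [11] leaves the optimal rate open. Local and global constants have also been compared for smooth, strongly convex consensus problems [17], which form a different class.

**Limitation 2: *Restricted access to the data.*** The multi-round bounds in [1,11] assume that the iterates stay in certain linear spans. The bounds in [10,16] count oracle calls. The bounds for parallel optimization [3,7] count batches of oracle calls, and they do not apply to an agent who knows its function completely.

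### 1.3 Our contributions

All lower bounds below assume $S$-bit messages and $m\ge Ck^3\log(2kS)$.

(a) We prove the lower bound $\Omega(\min\{\Delta/\sqrt k,D/k\})$ for all $N\ge2$ and $\Delta\le D\le2\sqrt N\Delta$. It covers randomized methods with arbitrary local computation (Theorem 1).

(b) We verify that this bound is attained, up to an absolute constant, with messages of $\mathcal O(m\log(2mNk))$ bits (Theorem 2).

(c) We deduce that under global regularity the distributed subgradient method is optimal for $k\le N$. For messages of polynomial length, the factor $m^{1/4}$ in [11] cannot be replaced by $m^\alpha$ with $\alpha<1/6$ (Corollary 1).

(d) On a connected network, for $k\ge2N$ and sufficiently long messages, we show that a packing parameter of the graph determines the rate up to the logarithm of the diameter (Theorem 3).

The main new ingredient is a way to share one hard chain among many agents so that the *sum* of their feasible sets stays small. Splitting a chain between two agents is the idea of [1]. We hide the chain by pointer chasing [9] and analyze it by round elimination [5,13], a technique applied to linear programming in [2]. The algorithms behind (b) are classical.

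The hard blocks have exponentially long descriptions. We do not determine the rate in lower dimensions, and the exponents between $1/6$ and $1/4$ in (c) remain open.

### 1.4 Paper organization

Section 2 fixes the problem class and the model. Section 3 builds the hard instances, and Section 4 derives the lower bound. Section 5 gives the matching upper bound. Section 6 treats networks. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean unless stated otherwise, and $[n]:=\{1,\dots,n\}$. For a word $a=(a_1,\dots,a_T)$, we write $a_{\le j}$ for its prefix of length $j$, and $\emptyset$ is the empty word. Mutual information $I(\cdot\,;\cdot)$ is measured in bits. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements.

### 2.2 The problem class

*Primal-dual formulation:* The Lagrange function of (1) is $\mathcal L(x,y):=f(x)+\langle y,Ax-b\rangle$. The dual function is
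$$g(y):=\min_{x\in\mathcal X}\mathcal L(x,y)=\sum_{i=1}^Ng^i(y)-\langle b,y\rangle,\qquad g^i(y):=\min_{x_i\in\mathcal X_i}\{f_i(x_i)+\langle y,A_ix_i\rangle\}.$$

**Assumption A.1** *Each $\mathcal X_i$ is compact, convex and contains $0$. Each $f_i:\mathcal X_i\to\mathbb R$ is convex and lower semicontinuous. The bounds (2) hold, and $\mathcal L$ has a saddle point $(x^\star,y^\star)$ on $\mathcal X\times\mathbb R^m$ with $\|y^\star\|\le R$.*

For disjoint sets $J_1,\dots,J_p\subseteq[N]$ and $x\in\mathcal X$, we have
$$\sum_{l=1}^p\Big\|\sum_{i\in J_l}A_ix_i\Big\|^2\le4\Delta^2.\tag{3}$$
Indeed, the left side is the mean of $\|\sum_l\pm\sum_{i\in J_l}A_ix_i\|^2$ over all signs, and each signed sum is a difference of two points of $A\mathcal X$.

In particular, $\sum_iD_i^2\le4\Delta^2$ and $\sum_iD_i\le2\sqrt N\Delta$. Since also $\|Ax\|\le D$, we lose nothing by assuming
$$0<\Delta\le D\le2\sqrt N\Delta.\tag{4}$$
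The choice $D=2\sqrt N\Delta$ imposes only the first bound in (2). Throughout, $R>0$ and
$$\varepsilon_k:=\min\{\Delta/\sqrt k,\ D/k\}.$$

*Gap function:* Let $G(x,y):=f(x)+2R\|Ax-b\|-g(y)$. Since $f(x)-f^\star\ge-R\|Ax-b\|$ and $g(y)\le f^\star$, we have
$$\max\big\{R\|Ax-b\|,\ |f(x)-f^\star|,\ f^\star-g(y)\big\}\le G(x,y).\tag{5}$$

### 2.3 Decomposition methods

**Definition 1** In a *$(k,S)$-method*, agent $i$ knows $(f_i,\mathcal X_i,A_i)$. The vector $b$, the parameters of the class and a random string are public. In each of $k$ rounds, the agents simultaneously post $S$ bits each on a common board. A message is any function of the sender's data, the public information and the earlier messages. At the end, agent $i$ chooses $\bar x_i\in\mathcal X_i$ using its data, the public information and the board. A point $\bar y\in\mathbb R^m$ is computed from the public information and the board.

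The definition allows any prox-functions, adaptive penalties, second-order information and exact local solves. Some limit on the messages is necessary, since otherwise the agents could post their data.

## 3 Sharing a hidden chain among the blocks

Fix integers $1\le n\le K$ and $B\ge2$, and let $T:=2K$. The instance has $2n$ active agents, who must send a unit of flow from the root to a leaf of the $B$-ary tree of depth $T$. At every level, $n$ of them carry a share $1/n$ each. We vary this team from level to level, so that an agent or a coalition acting alone produces only a small imbalance.

### 3.1 Assigning the levels

Agents who follow different paths split into groups, and these groups never merge again. The next lemma controls the imbalance for every such history. Its proof is in Appendix A.1.

**Lemma 1** *There is $\xi\in\{\pm1\}^{n\times K}$ such that, for all partitions $\mathcal Q_1,\dots,\mathcal Q_K$ of $[n]$ in which each partition refines the previous one,*
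$$\sum_{\tau=1}^K\sum_{J\in\mathcal Q_\tau}\Big(\sum_{i\in J}\xi_{i\tau}\Big)^2\le240\,nK.\tag{6}$$

Fix such a matrix and extend it by $\xi_{n+i,\tau}:=-\xi_{i\tau}$. For $i\in[2n]$ and $\tau\in[K]$, define
$$c_{i,2\tau-1}:=\frac{1+\xi_{i\tau}}{2n},\qquad c_{i,2\tau}:=\frac{1-\xi_{i\tau}}{2n}.$$
Then $c_{ij}\in\{0,1/n\}$ and $\sum_ic_{ij}=1$. We say that agent $i$ *owns* level $j$ if $c_{ij}>0$. Each agent owns exactly one of the levels $2\tau-1$ and $2\tau$.

### 3.2 Embedding the tree

We use a Euclidean analogue of a tree code [12], constructed in Appendix A.2.

**Lemma 2** *Let $m\ge T\big(1+512T^2\ln(2B^2)\big)$. There are unit vectors $\theta(\nu)\in\mathbb R^m$, indexed by the words $\nu$ over $[B]$ of length less than $T$, such that words of different lengths have orthogonal vectors, and*
$$\sum_{j<T:\ a_{\le j}\ne a'_{\le j}}\big|\langle\theta(a_{\le j}),\theta(a'_{\le j})\rangle\big|\le\frac1{16}\qquad\text{for all }a,a'\in[B]^T.\tag{7}$$

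Put $\theta(a):=0$ for $a\in[B]^T$, and $s_{ij}:=c_{i,j+1}-c_{ij}$. The flow of agent $i$ along the word $a$ is
$$u_i(a):=\sum_{j=1}^Tc_{ij}\big(\theta(a_{\le j-1})-\theta(a_{\le j})\big)=c_{i1}\theta(\emptyset)+\sum_{j=1}^{T-1}s_{ij}\theta(a_{\le j}).\tag{8}$$

### 3.3 The random instance

*Private tables:* Agent $i$ holds a digit $\pi_i(\nu)\in[B]$ for each level $j$ that it owns and each $\nu\in[B]^{j-1}$. It also holds a sign $\sigma_i(a)$ for each $a\in[B]^T$. A word $a$ is *admissible* for $i$ if $a_j=\pi_i(a_{\le j-1})$ at every level $j$ that $i$ owns.

We draw a word $W\in[B]^T$ and a sign $\sigma$ uniformly and independently. We then draw the $2n$ tables independently and uniformly, subject to the conditions that $W$ is admissible for $i$ and $\sigma_i(W)=\sigma$ for every $i$.

*Blocks:* Let $\mathcal X_i$ consist of the nonnegative vectors $(x_{i,a})_{a\in[B]^T}$ that are supported on words admissible for $i$ and have sum at most $1$. Define
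$$A_ix_i:=\sum_ax_{i,a}u_i(a),\qquad b:=\theta(\emptyset),\qquad\Phi_i(x_i):=c_{iT}\sum_ax_{i,a}\sigma_i(a),$$
and let $\Phi:=\sum_i\Phi_i$. If every agent puts unit weight on $W$, then $Ax=b$ and $\Phi(x)=\sigma$.

The following lemma, proved in Appendix A.3, shows that the joint radius is small and that every nearly feasible point reveals $\sigma$.

**Lemma 3** *Let $\rho:=44\sqrt{K/n}$. For every realization and every $x\in\mathcal X$, we have $\|Ax\|\le\rho$, $\|A_ix_i\|\le\sqrt T/n$, and*
$$|\Phi(x)-\sigma|\le\tfrac14+2\sqrt T\,\|Ax-b\|.\tag{9}$$

On the other hand, each agent lacks one digit in every pair of levels, so $\sigma$ is hard to learn. The proof is in Appendix A.4.

**Lemma 4** *Suppose that the $2n$ agents know their own tables and post $S'$ bits each in each of $K$ rounds. Any guess computed from the board and the public random string equals $\sigma$ with probability at most $\frac12+K\sqrt{nS'/B}$.*

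## 4 The lower bound for decomposition methods

### 4.1 The main result

**Theorem 1** *Let $N\ge2$, $k,S\ge1$ and $m\ge Ck^3\log(2kS)$, and let (4) hold. Put $c_0:=1/11000$. For every $(k,S)$-method and each of the inequalities*
$$\text{(a) }\ \|A\bar x-b\|>c_0\varepsilon_k,\qquad\text{(b) }\ |f(\bar x)-f^\star|>c_0R\varepsilon_k,\qquad\text{(c) }\ f^\star-g(\bar y)>c_0R\varepsilon_k,$$
*there is an instance satisfying Assumption A.1 on which that inequality holds with probability at least $2/5$. In (a), one can take $f=0$.*

*Proof* Choose
$$K:=k+1,\quad n:=\min\{\lfloor N/2\rfloor,K\},\quad S':=S+\lceil\log_2(16K)\rceil,\quad B:=100K^3S'.$$
The assumption on $m$ allows us to apply Lemma 2. The agents $i>2n$ receive $\mathcal X_i=\{0\}$ and $f_i=0$, so everyone can compute their messages. The bound in Lemma 4 is at most $3/5$.

*Step 1: A consequence of Lemma 4.* Suppose that after $k$ rounds each active agent computes a real number $t_i$. We claim that
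$$\mathbb P\Big(\Big|\sum_it_i-\sigma\Big|\le\tfrac12\Big)\le\tfrac35.\tag{10}$$
In one more round, agent $i$ rounds $t_i$ to the nearest multiple of $1/(4n)$ and posts the result modulo $4$. There are $16n$ possible messages. On the event in (10), the sum of the messages is within $3/4$ of $\sigma$ modulo $4$, and this determines $\sigma$. Hence Lemma 4 gives (10).

*Step 2: Feasibility.* Take the blocks of Section 3.3 with $f=0$, and let $t_i:=\Phi_i(\bar x_i)$. By (9) and (10), we have $\|A\bar x-b\|>1/(8\sqrt T)$ with probability at least $2/5$.

*Step 3: Objective and dual residuals.* Let $R_0:=2\sqrt T$. Give agent $1$ an additional variable $z\in\mathbb R^m$, and consider
$$\min\{\Phi(x)+R_0\|z\|\ :\ Ax+z=b,\ x\in\mathcal X,\ \|z\|\le2\rho\}.$$
Since $\|Ax-b\|\le2\rho$ on $\mathcal X$, the minimax theorem gives
$$f^\star=\min_{x\in\mathcal X}\{\Phi(x)+R_0\|Ax-b\|\}=\max_{\|y\|\le R_0}g(y).$$
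Here we used that $z$ contributes nothing to $g(y)$ when $\|y\|\le R_0$. Thus a multiplier of norm at most $R_0$ exists.

By (9) and the feasible point supported on $W$, we have $\sigma-\frac14\le f^\star\le\sigma$. A number within $1/4$ of $f^\star$ is therefore within $1/2$ of $\sigma$. Both the objective value of the output and $g(\bar y)$ are sums of numbers that the agents can compute. By (10), each of them differs from $f^\star$ by more than $1/4$ with probability at least $2/5$.

*Step 4: Scaling.* In both families, the two quantities bounded in (2) are at most $3\rho=132\sqrt{K/n}$ and $2\sqrt T+2\rho\le132\sqrt K$, respectively. Multiply the equality constraint by
$$\lambda:=\frac{\min\{\Delta\sqrt n,D\}}{132\sqrt K},$$
and the objective by $\lambda R/R_0$. Then Assumption A.1 holds. The thresholds of Steps 2 and 3 become $\lambda/(8\sqrt T)$ and $R\lambda/(8\sqrt T)$.

Since $\lfloor N/2\rfloor\ge N/3$, condition (4) gives $\min\{\Delta\sqrt n,D\}\ge k\varepsilon_k/(2\sqrt3)$. Using $K\le2k$, we obtain
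$$\frac{\lambda}{8\sqrt T}\ge\frac{\varepsilon_k}{132\cdot8\sqrt2\cdot4\sqrt3}>c_0\varepsilon_k.$$
Finally, the probabilities above are averages over finitely many instances. In each case, some instance attains at least the average. □

**Remark 1** The theorem also holds with $A_i=\mathbb I$ and $\mathcal X_i\subset\mathbb R^m$. Replace $\mathcal X_i$ by $A_i\mathcal X_i$ and $f_i$ by $u\mapsto\min\{f_i(x_i):x_i\in\mathcal X_i,\ A_ix_i=u\}$. Each agent can lift its output back without communication.

### 4.2 Minimizing a sum under global regularity

**Corollary 1** *Let $N,k,S,m$ be as in Theorem 1. Suppose that agent $i$ knows a convex function $\varphi_i:\mathbb R^m\to\mathbb R$, and that $\varphi:=\sum_i\varphi_i$ is $M$-Lipschitz. For every method with $k$ rounds of $S$-bit messages that computes from the board a point $\bar y$ with $\|\bar y\|\le R$, there is an instance on which, with probability at least $2/5$,*
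$$\varphi(\bar y)-\min_{\|y\|\le R}\varphi(y)>\frac{c_0}2MR\min\Big\{\frac1{\sqrt k},\frac{\sqrt N}k\Big\}.$$

*Proof* Apply Theorem 1(c) with $\Delta=M/2$ and $D=2\sqrt N\Delta$. Take $\varphi_i:=-g^i$, and add $\langle b,\cdot\rangle$ to $\varphi_1$. Then $\varphi=-g$ is $2\Delta$-Lipschitz, and its minimum on the ball is $-f^\star$. □

For $k\le N$, this matches the subgradient method. If $S$ is polynomial in $m$, we may take $N=k$ of order $(m/\log m)^{1/3}$. The bound is then $\Omega\big((m/\log m)^{1/6}MR/k\big)$, which proves contribution (c).

## 5 Methods that attain the lower bound

We give one splitting scheme that serves both the board and general networks. It is a weighted Peaceman–Rachford iteration [4], in the edge form known as the primal-dual method of multipliers [14]. We include its analysis to account for the weights and the rounding.

### 5.1 Splitting on a tree

Consider a rooted tree whose leaves are the $N$ blocks. For an edge $e$, let $U_e(x)$ be the sum of $A_ix_i$ over the leaves below $e$. Given numbers $d_e>0$, put
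$$E:=\max_{x\in\mathcal X}\sum_e\Big(d_e+\frac{\|U_e(x)\|^2}{d_e}\Big),\qquad w_e:=\frac{d_e}{2R},\qquad w_v:=\sum_{e\ni v}w_e.$$

**Algorithm 1** (*Splitting on a tree with rounded messages*)

**Initialization:** Set $\alpha_{v,e}:=0\in\mathbb R^m$ for each node $v$ and incident edge $e$.

**For** $t=1$ **to** $k$, **at all nodes $v$ in parallel:**

1. Compute $\bar\alpha_v:=w_v^{-1}\sum_{e\ni v}w_e\alpha_{v,e}$.
2. Set $r_v:=-b$ at the root and $r_v:=0$ at the other inner nodes. At leaf $i$, set $r_i:=A_ix_i^t$, where
$$x_i^t\in\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{f_i(x_i)+\langle\bar\alpha_i,A_ix_i\rangle+\frac1{2w_i}\|A_ix_i\|^2\Big\}.$$
3. Set $y_v^t:=\bar\alpha_v+r_v/w_v$ and $\beta_{v,e}:=2y_v^t-\alpha_{v,e}$.
4. For each edge $e=\{v,v'\}$, round $\beta_{v,e}$ with error at most $R/k$ and send it to $v'$, where it becomes the new $\alpha_{v',e}$.

**Output:** The average $\bar x$ of the points $x^t$, and the average $\bar y$ of the points $y^t_{\rm root}$.

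The next lemma is proved in Appendix A.5.

**Lemma 5** *Under Assumption A.1, Algorithm 1 satisfies $G(\bar x,\bar y)\le5RE/k$. Moreover, $\|\beta_{v,e}\|\le8R\sqrt{E/d_e}$ at every step.*

### 5.2 Convergence analysis

**Theorem 2** *Let $S\ge Cm\log(2mNk)$. There is a deterministic $(k,S)$-method such that $G(\bar x,\bar y)\le20R\varepsilon_k$ on every instance satisfying Assumption A.1.*

*Proof* For the bound $20RD/k$, run Algorithm 1 on a star, with $d_i:=(D/N)(\lfloor ND_i/D\rfloor+1)$. The agents post these weights with their first messages, and everyone simulates the root. We have $E\le2\sum_id_i\le4D$ and $E/d_i\le4N$. Lemma 5 gives both the error bound and the message length.

For the bound in $\Delta$, use the dual subgradient method on the ball of radius $2R$, starting at $y^1=0$. At step $t$, the agents compute $x^t\in\operatorname{argmin}_{\mathcal X}\mathcal L(\cdot,y^t)$ and post $A_ix_i^t$ with error at most $\Delta/(N\sqrt k)$. This gives a vector $\tilde r^t$ within $\Delta/\sqrt k$ of $Ax^t-b$, and $\|\tilde r^t\|\le3\Delta$. Let $y^{t+1}$ be the projection of $y^t+\eta\tilde r^t$ onto the ball, where $\eta:=2R/(3\Delta\sqrt k)$. For $\|y\|\le2R$, telescoping $\|y^t-y\|^2$ gives
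$$\sum_{t=1}^k\big(\mathcal L(x^t,y)-g(y^t)\big)=\sum_{t=1}^k\langle Ax^t-b,y-y^t\rangle\le\frac{2R^2}\eta+\frac{9\eta k\Delta^2}2+4R\Delta\sqrt k=10R\Delta\sqrt k.$$
The averages therefore satisfy $G(\bar x,\bar y)\le10R\Delta/\sqrt k$. We run whichever method has the smaller bound. □

By (5), Theorems 1 and 2 match for all three error measures. Their conditions hold together, for example, when $S=m^2$ and $m$ is large enough.

## 6 Extension to communication networks

Let the agents be the vertices of a known connected graph $\mathcal G$. There is no board: in each round, an agent sends $S$ bits to each neighbor. Agent $i$ outputs $\bar x_i$, and one designated agent outputs $\bar y$. We impose only the joint radius, that is, $D=2\sqrt N\Delta$.

A set of vertices is *$r$-separated* if its pairwise distances are at least the integer $r\ge1$. Define
$$\kappa(\mathcal G):=\max\big\{r\sqrt{|P|}\ :\ P\text{ is }r\text{-separated},\ |P|\ge2\big\}.$$

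**Theorem 3** *Let $N\ge2$, and consider the instances satisfying Assumption A.1.*

*(i) Let $k\ge2N$ and $m\ge Ck^3\log(2kS)$. For every $k$-round method on $\mathcal G$, conclusions (a) and (b) of Theorem 1 hold with $\varepsilon_k$ replaced by $\kappa(\mathcal G)\Delta/(2k)$.*

*(ii) Let $S\ge CNm\log(2mNk)$. There is a deterministic $k$-round method on $\mathcal G$ such that*
$$G(\bar x,\bar y)\le50\log_2(2\operatorname{diam}\mathcal G)\,\frac{\kappa(\mathcal G)R\Delta}k.$$

The proof is in Appendix A.6. Part (ii) runs Algorithm 1 on a hierarchy of nets. Hierarchies of agents that communicate at different rates also appear in [18].

The communication lower bound of [11] under global regularity scales with the diameter, which corresponds to $|P|=2$. On a path, $\kappa$ has the order of the diameter. On a cubic three-dimensional grid, $\kappa$ has order $N^{1/2}$, while the diameter has order $N^{1/3}$.

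## A Appendix: The proofs of the technical results

### A.1 The proof of Lemma 1: Signs that balance all refining partitions

*Step 1: Nested sets.* Draw the entries of $\xi$ independently and uniformly. Let $F\subseteq[n]$ have size $s\ge1$, and let $H\subseteq[K]$ be an interval with $\ell\ge1$ elements. Define
$$Z(F,H)^2:=\max\sum_{\tau\in H}\Big(\sum_{i\in J_\tau}\xi_{i\tau}\Big)^2,$$
where the maximum is over nonincreasing sequences $(J_\tau)_{\tau\in H}$ of subsets of $F$.

For a unit vector $v\in\mathbb R^H$, let $M_i(v)\ge0$ be the largest sum of $\xi_{i\tau}v_\tau$ over an initial segment of $H$, possibly empty. The times at which $i\in J_\tau$ form such a segment. Hence
$$\sum_{\tau\in H}v_\tau\sum_{i\in J_\tau}\xi_{i\tau}\le\sum_{i\in F}M_i(v).$$
Take a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^H$ with at most $5^\ell$ points. Then
$$Z(F,H)^2\le4\max_{v\in\mathcal N}\Big(\sum_{i\in F}M_i(v)\Big)^2\le4s\max_{v\in\mathcal N}\sum_{i\in F}M_i(v)^2.$$

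Doob's inequality for the exponentials of the partial sums gives $\mathbb P(M_i(v)\ge t)\le e^{-t^2/2}$. Therefore $\mathbb Ee^{M_i(v)^2/4}\le1+\int_1^\infty z^{-2}dz=2$. The rows of $\xi$ are independent, so
$$\mathbb E\exp\big(Z(F,H)^2/(16s)\big)\le5^\ell2^s.$$
By Markov's inequality, the estimate
$$Z(F,H)^2\le16s\Big(\ell\ln10+s\ln\frac{4en}s+\ln K\Big)\tag{11}$$
fails with probability at most $2^{-\ell}(2en/s)^{-s}/K$. There are at most $K(en/s)^s$ pairs $(F,H)$ with given $s$ and $\ell$. The total failure probability is at most $\sum_{s=1}^n\sum_{\ell=1}^K2^{-s-\ell}<1$. We fix $\xi$ for which (11) always holds.

*Step 2: Cutting the partitions into chains.* Say that a pair $(\tau,J)$ with $J\in\mathcal Q_\tau$ has *class* $d$ if $n2^{-d-1}<|J|\le n2^{-d}$. Link it to $(\tau+1,J')$ if $J'\subseteq J$ and the two pairs have the same class.

A set cannot contain two disjoint subsets of its own class. Thus the links divide the pairs into disjoint maximal chains. A chain with first set $F$ and time interval $H$ contributes at most $Z(F,H)^2$ to (6).

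The first sets of distinct chains of the same class are disjoint. Indeed, the group containing a given index $i$ only shrinks, so the times it spends in one class are consecutive and lie in one chain. Consequently, $\sum s\le n$ over the chains of each class.

*Step 3: Summation.* Every set in a chain has more than $s/2$ elements. Summing over all chains, we get
$$\sum s\ell\le2\sum_\tau\sum_{J\in\mathcal Q_\tau}|J|=2nK.$$
By Step 2 and $n\le K$, we also have
$$\sum s^2\ln\frac{4en}s\le n^2\sum_{d\ge0}2^{-d}\ln(8e2^d)=2n^2\ln(16e)\le8nK,$$
$$\sum s\ln K\le n(1+\log_2n)\ln K\le2n\sqrt{nK}\le2nK.$$
Adding (11) over the chains gives at most $16(2\ln10+10)nK\le240nK$. □

### A.2 The proof of Lemma 2: The embedding

Let $m':=\lfloor512T^2\ln(2B^2)\rfloor+1$. Reserve $m'$ separate coordinates for each length $0,\dots,T-1$. Give each $\theta(\nu)$ independent uniform entries $\pm1/\sqrt{m'}$ in the coordinates of its length.

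Fix $a,a'$, and replace each absolute value in (7) by a fixed sign. The result is a sum of at most $Tm'$ independent uniform variables $\pm1/m'$. By Hoeffding's inequality, it exceeds $1/16$ with probability at most $\exp(-m'/(512T))<(2B^2)^{-T}$. There are at most $(2B^2)^T$ choices of the two words and the signs. Hence some realization satisfies (7). □

### A.3 The proof of Lemma 3: The geometry of the instance

*The radii.* The last expression in (8) has $T$ orthogonal terms, each of norm at most $1/n$. This gives $\|A_ix_i\|\le\sqrt T/n$.

It suffices to bound $\|Ax\|$ at the vertices of $\mathcal X$. At a vertex, some agents choose words $a^i$ and the others choose $0$. Let $\mathcal R_j$ partition the former agents according to the prefix $a^i_{\le j}$. These partitions refine as $j$ grows.

The coefficient of $\theta(\emptyset)$ in $Ax$ lies in $[0,1]$. By (7), the inner products between distinct prefixes contribute at most $(2n)^2n^{-2}/16=1/4$ to $\|Ax\|^2$. Hence
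$$\|Ax\|^2\le\frac54+\sum_{j=1}^{T-1}\sum_{J\in\mathcal R_j}\Big(\sum_{i\in J}s_{ij}\Big)^2,\tag{12}$$
where
$$s_{i,2\tau-1}=-\frac{\xi_{i\tau}}n,\qquad s_{i,2\tau}=\frac{\xi_{i\tau}+\xi_{i,\tau+1}}{2n}.$$

Split each $J$ between the two halves of $[2n]$. Lemma 1 applies to each half once the agents who chose $0$ are added as one fixed group. It also applies with $\xi_{i,\tau+1}$, after shifting the sequence of partitions by one step.

At an odd level, the inner sum in (12) has two parts with coefficient $1/n$. At an even level, it has four parts with coefficient $1/(2n)$. By the Cauchy–Schwarz inequality, the odd levels and the even levels each contribute at most $4\cdot240nK/n^2$. Thus $\|Ax\|^2\le\frac54+1920K/n\le\rho^2$.

*The estimate (9).* Let $y_W:=\sum_{j=0}^{T-1}\theta(W_{\le j})$. Then $\|y_W\|=\sqrt T$, $\langle y_W,b\rangle=1$ and $\langle y_W,u_i(W)\rangle=c_{iT}$.

Let $a\ne W$ be admissible for $i$, and let $d$ be the first position at which $a$ and $W$ differ. Both words are admissible, so $i$ does not own level $d$. The terms of (8) before level $d$ telescope to $c_{id}=0$, and (7) gives
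$$\langle y_W,u_i(a)\rangle=\sum_{j=d}^{T-1}s_{ij}\langle\theta(W_{\le j}),\theta(a_{\le j})\rangle\le\frac1{16n}.$$
Put $\omega:=\sum_ic_{iT}x_{i,W}$. Summing over the $2n$ agents, we get $\langle y_W,Ax\rangle\le\omega+\frac18$. Therefore
$$1-\omega\le\tfrac18+\sqrt T\,\|Ax-b\|.$$
Since $\sigma_i(W)=\sigma$ and $\sum_ic_{iT}=1$, we also have $2\omega-1\le\sigma\Phi(x)\le1$. Hence $|\Phi(x)-\sigma|\le2(1-\omega)$, and (9) follows. □

### A.4 The proof of Lemma 4: Eliminating one round

We use induction on $K$, with $n,S',B$ fixed. The statement is proved for every assignment in which each agent owns exactly one level of each pair; the restriction $n\le K$ plays no role. For $K=0$ the board is empty, so the success probability is $1/2$.

Let $K\ge1$. By fixing the random string, we may assume that the protocol is deterministic. Put $V:=W_{\le2}$. The table $Z_i$ of agent $i$ consists of a head $H_i$, which holds its digits for the first two levels, and of subtables $Z_i^v$, one below each $v\in[B]^2$. The head admits a set $\mathcal C(H_i)$ of exactly $B$ prefixes $v$. Let $M_i$ be the first message of agent $i$, which is a function of $Z_i$.

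*One message says little about the relevant subtable.* All tables of agent $i$ are consistent with the same number of pairs $(W,\sigma)$, and all such pairs are consistent with the same number of tables. So a single agent's table is uniformly distributed, at every depth.

It follows that the subtables $(Z_i^v)_v$ are independent and uniform, and that they are independent of $(V,H_i)$. Moreover, $V$ is uniform on $\mathcal C(H_i)$ given $H_i$. Hence
$$I(M_i;Z_i^V\mid V)\le I(M_i;Z_i^V\mid V,H_i)=\mathbb E_h\,\frac1B\sum_{v\in\mathcal C(h)}I(M_i;Z_i^v\mid H_i=h)\le\frac{S'}B.\tag{13}$$
In the last step, independence of the subtables bounds the sum by the entropy of $M_i$.

*Replacing the first messages.* The tuple $Y:=(\sigma,Z_1^V,\dots,Z_{2n}^V)$ is an instance with $K-1$ pairs of levels, and it is independent of $V$. Given $(V,Y)$, the tables $Z_i$ are independent, and the law of $Z_i$ depends only on $(V,Z_i^V)$. Thus the joint law is
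$$\mathsf P=\mathsf P(V)\,\mathsf P(Y)\prod_i\mathsf P(M_i\mid V,Z_i^V)\,\mathsf P(Z_i\mid V,Z_i^V,M_i).$$
Define $\mathsf Q$ by replacing each factor $\mathsf P(M_i\mid V,Z_i^V)$ with $\mathsf P(M_i\mid V)$. Conditional laws on null events are chosen arbitrarily.

The relative entropy of $\mathsf P$ with respect to $\mathsf Q$ is $\sum_iI(M_i;Z_i^V\mid V)$, which is at most $2nS'/B$ bits by (13). By Pinsker's inequality, the total variation distance between $\mathsf P$ and $\mathsf Q$ is at most $\sqrt{nS'/B}$.

*Simulation.* Agents who hold the tables of a smaller instance $Y$ can generate $\mathsf Q$ without communication. They draw $V$ and all the $M_i$ from the public string. Agent $i$ then draws $Z_i$ given $(V,Z_i^V,M_i)$, using a separate part of the string.

They now run rounds $2,\dots,K$ of the protocol, with the $M_i$ as the first messages. This is a $(K-1)$-round protocol for $Y$, and its success probability is lower than the original one by at most $\sqrt{nS'/B}$. The induction hypothesis completes the proof. □

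### A.5 The proof of Lemma 5: The convergence of Algorithm 1

Fix $x^\circ\in\mathcal X$ and $y^\circ$ with $\|y^\circ\|\le2R$. Let $q^\circ_{v,e}:=U_e(x^\circ)$ if $v$ is the lower end of $e$, and $q^\circ_{v,e}:=-U_e(x^\circ)$ otherwise. Put
$$\alpha^\circ_{v,e}:=y^\circ-q^\circ_{v,e}/w_e,\qquad\beta^\circ_{v,e}:=y^\circ+q^\circ_{v,e}/w_e.$$
Then $\beta^\circ_{v,e}=\alpha^\circ_{v',e}$ for $e=\{v,v'\}$. We use the norm $\|\alpha\|_w^2:=\frac14\sum_v\sum_{e\ni v}w_e\|\alpha_{v,e}\|^2$, and write $\Gamma:=\sqrt{RE}$. We have
$$\|\alpha^\circ\|_w^2=\|\beta^\circ\|_w^2=\frac12\sum_e\Big(w_e\|y^\circ\|^2+\frac{\|U_e(x^\circ)\|^2}{w_e}\Big)\le\Gamma^2.$$
The rounding errors of one step have $\|\cdot\|_w$-norm at most $\Gamma/(2k)$.

Let $\alpha^t$ and $\beta^t$ be the vectors used at step $t$, and let $q_{v,e}:=w_e(y_v^t-\alpha^t_{v,e})$. Then $\sum_eq_{v,e}=r_v$, $\alpha^t_{v,e}=y_v^t-q_{v,e}/w_e$ and $\beta^t_{v,e}=y_v^t+q_{v,e}/w_e$. Expanding the squares gives
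$$\|\alpha^t-\alpha^\circ\|_w^2-\|\beta^t-\beta^\circ\|_w^2=\sum_v\Big\langle y^\circ-y_v^t,\ r_v-\sum_{e\ni v}q^\circ_{v,e}\Big\rangle.$$

The root contributes $\langle y^\circ-y^t_{\rm root},Ax^\circ-b\rangle$, and the other inner nodes contribute $0$. By the optimality condition in Step 2, $x_i^t$ minimizes $f_i+\langle y_i^t,A_i\,\cdot\rangle$ on $\mathcal X_i$. So leaf $i$ contributes at least $f_i(x_i^t)-f_i(x_i^\circ)+\langle y^\circ,A_i(x_i^t-x_i^\circ)\rangle$. Altogether,
$$\mathcal L(x^t,y^\circ)-\mathcal L(x^\circ,y^t_{\rm root})\le\|\alpha^t-\alpha^\circ\|_w^2-\|\beta^t-\beta^\circ\|_w^2.\tag{14}$$

For $(x^\circ,y^\circ)=(x^\star,y^\star)$, the left side of (14) is nonnegative. The distance to this comparator starts at most at $\Gamma$ and grows only through rounding, so it stays below $3\Gamma/2$. Hence $\|\beta^t\|_w\le5\Gamma/2$, which gives the stated bound on $\beta_{v,e}$.

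For a general comparator, we now have $\|\beta^t-\beta^\circ\|_w\le7\Gamma/2$. Therefore
$$\|\alpha^{t+1}-\alpha^\circ\|_w^2\le\|\beta^t-\beta^\circ\|_w^2+4\Gamma^2/k.$$
Summing (14) and using convexity, we obtain $\mathcal L(\bar x,y^\circ)-\mathcal L(x^\circ,\bar y)\le5\Gamma^2/k$. The maximum of the left side over $(x^\circ,y^\circ)$ is $G(\bar x,\bar y)$. □

### A.6 The proof of Theorem 3: General networks

Let $P$ be $r$-separated with $|P|\ge2$. The balls of radius $\lfloor(r-1)/2\rfloor$ around its points are disjoint, and each contains at least $r/2$ vertices. Hence
$$r|P|\le2N.\tag{15}$$

*(i)* Choose $(P,r)$ attaining $\kappa(\mathcal G)$, and give the trivial block to every agent outside $P$. The states of these agents can be computed from the public information and the messages sent by the agents in $P$.

Suppose that all messages sent from $P$ up to round $t$ are on a board. The messages of $p\in P$ in rounds $t+1,\dots,t+r$ depend only on the states, after round $t$, of the agents within distance $r-1$ of $p$. No other member of $P$ is among them. So $p$ can compute all these messages and post them at once.

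The network method thus yields a $(k',N^2S)$-method for $|P|$ agents, with $k':=\lceil k/r\rceil$. Since $k'\le k$ and $N\le k$, the dimension condition of Theorem 1 holds. By (15) and $k\ge2N$, we have $|P|\le k'\le2k/r$. We apply Theorem 1 with $D=2\sqrt{|P|}\Delta$, and note that
$$\min\Big\{\frac\Delta{\sqrt{k'}},\frac{2\sqrt{|P|}\Delta}{k'}\Big\}\ge\frac{\sqrt{|P|}\Delta}{k'}\ge\frac{\kappa(\mathcal G)\Delta}{2k}.$$

*(ii)* Let $V_0$ be the vertex set, and let $V_{j+1}$ be a maximal $2^{j+1}$-separated subset of $V_j$. Stop at the first $h$ with $|V_h|=1$. Then $h\le\log_2(2\operatorname{diam}\mathcal G)$.

We build a tree on the pairs $(j,v)$ with $v\in V_j$, placing the blocks at the pairs $(0,v)$. For $j<h$, join $(j,v)$ to $(j+1,v')$, where $v'$ is a nearest point of $V_{j+1}$. We use a path of $2^{j+1}$ edges for this, each with $d_e:=\Delta/\sqrt{|V_j|}$.

The distance from $v$ to $v'$ is less than $2^{j+1}$. So the nodes of this path can be simulated along a shortest path of $\mathcal G$, with consecutive nodes at equal or adjacent agents. One step of Algorithm 1 then takes one round.

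For fixed $j$, the sets of leaves below the different paths are disjoint. By (3),
$$E\le\sum_{j<h}2^{j+1}\cdot5\Delta\sqrt{|V_j|}\le10\,h\,\kappa(\mathcal G)\Delta.$$
Lemma 5 now gives the error bound.

By (15), there are at most $4N$ paths, and each crosses a given edge of $\mathcal G$ at most once. Since $E/d_e$ is bounded by a polynomial in $N$, each rounded vector takes $\mathcal O(m\log(2mNk))$ bits. The assumed message length therefore suffices. □
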